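\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{A Short Proof that Definite Horn Formulas are Learnable from Closure Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arias, Balc\'azar and T\^{\i}rn\u{a}uc\u{a} showed that definite Horn
formulas can be learned in polynomial time from closure and equivalence
queries. The difficulty is to bound the number of examples that the learner
stores. Their proof, like that of Angluin, Frazier and Pitt for membership
queries, does so by an induction along the run with a case analysis of the
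updates. We give a direct argument that inspects a single round: the one in
which a given variable was deleted from a given stored example. It yields
the same query and time bounds from the definitions alone. A few more lines
show that the output is the Guigues-Duquenne basis, without assuming any
theorem about that basis.
\end{abstract}

\begin{keyword}
Query learning \sep definite Horn clauses \sep closure operators
\end{keyword}

\end{frontmatter}

\section{Introduction}

In Query Learning \cite{Angluin}, an algorithm must identify a hidden
\emph{target} by putting questions to oracles. One of the basic positive
results of the field is due to Angluin, Frazier and Pitt \cite{AFP}: Horn
formulas can be identified in polynomial time with membership and
equivalence queries. Frazier and Pitt \cite{FP} obtained the analogous
result for entailment queries. Arias and Balc\'azar \cite{AB} later found
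that the algorithm of \cite{AFP} always returns the canonical basis of
Guigues and Duquenne \cite{GD}.

Closure queries were introduced by Arias, Balc\'azar and
T\^{\i}rn\u{a}uc\u{a} \cite{ABT}. Such a query presents a set of variables
and receives all the variables that the set implies under the target. Their
main theorem is that closure and equivalence queries suffice to learn
definite Horn formulas in polynomial time. For $m$ implications on $n$
variables, their algorithm \textit{ClH} uses $O(mn)$ equivalence queries,
$O(m^2n)$ closure queries and $O(m^2n^2)$ time, and it too returns the
Guigues-Duquenne basis.

The algorithms of \cite{AFP} and \cite{ABT} keep a list of negative
examples, which they shrink by intersection with counterexamples. All the
bounds follow at once if the list never has more than $m$ entries. The
proofs of this fact that we know of carry an invariant on pairs of entries
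through the run, and check each way in which an update could break it. In
\cite{AFP}, the invariant is that no entry contains the antecedent of a
target clause violated by a later entry; see \cite{BKOT} for a recent use
of the same induction. The shortest proof known to us is that of
\cite{ABT}, which builds on \cite{AB}. It maintains, for each pair of
entries, a positive example lying between their intersection and the later
of the two.

The contribution of this paper is a proof with no such induction. The
algorithm is that of \cite{ABT}. The statement of our key lemma is
essentially the invariant of \cite{AFP}, and its proof uses their
observation that a counterexample violating a clause can refine any entry
containing the antecedent of that clause. What is new is the choice of the
counterexample to which this observation is applied. If an entry violates
$\alpha\to b$, we take \emph{the counterexample that deleted $b$ from that
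entry}. It violates $\alpha\to b$ as well, and yet it passed over all the
earlier entries, so none of them contains $\alpha$. Nothing else about the
run is needed, except that entries only shrink.

\section{Preliminaries}

\subsection{Horn Logic}

Let $V$ be a set of $n$ propositional variables. An assignment is
identified with the subset of $V$ that it makes true. An \emph{implication}
$\alpha\to\beta$, with $\alpha,\beta\subseteq V$, is the conjunction of the
definite Horn clauses $\alpha\to b$ for $b\in\beta$. An assignment $x$
\emph{violates} it if $\alpha\subseteq x$ and $\beta\not\subseteq x$, and
\emph{satisfies} it otherwise. A \emph{definite Horn formula} is a set of
implications, read as their conjunction.

Throughout, $T$ is the target formula and $m$ is its number of
implications. The oracles depend only on the function that $T$ represents,
so we may take $m$ to be as small as possible. This minimum, the
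\emph{implication size}, is at most the number of clauses in any
representation. The learner knows $V$ but not $m$. An assignment is
\emph{positive} if it satisfies $T$, and \emph{negative} otherwise; note
that $V$ is positive. An implication is \emph{valid} if every positive
assignment satisfies it.

\subsection{Closures and Closure Queries}

The \emph{closure} $y^\star$ of $y\subseteq V$ is the intersection of all
positive supersets of $y$. In other words, it is the set of variables that
$y$ implies under $T$.

\begin{proposition}\label{p:basic}
For every $y\subseteq V$:
\begin{enumerate}
\item $y\subseteq y^\star$, and $y\to y^\star$ is valid;
\item if $\alpha\to\beta$ is valid and $\alpha\subseteq y$, then
$\beta\subseteq y^\star$;
\item $y$ is positive if and only if $y=y^\star$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first two items are immediate from the definition. A positive $y$ is
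one of the sets being intersected, so $y^\star=y$. A negative $y$ violates
an implication of $T$, so $y^\star\ne y$ by the second item.
\end{proof}

A \emph{closure query} on $y$ returns $y^\star$, and thus also reveals
whether $y$ is negative. An \emph{equivalence query} $EQ(H)$, on a definite
Horn formula $H$, returns YES if $H$ is equivalent to $T$. Otherwise it
returns an arbitrary \emph{counterexample}, an assignment that satisfies
exactly one of $H$ and $T$.

\subsection{The Guigues-Duquenne Basis}

The following standard definition, by recursion on cardinality, is needed
only in Section~\ref{s:basis}.

\begin{definition}[\cite{GD}; see also \cite{BHO}]\label{d:gd}
A set $p\subseteq V$ is \emph{pseudo-closed} if $p\ne p^\star$ and
$q^\star\subseteq p$ for every pseudo-closed $q\subsetneq p$. The
\emph{Guigues-Duquenne (GD) basis} of $T$ consists of the implications
$p\to p^\star$ with $p$ pseudo-closed.
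\end{definition}

\section{Learning from Closure and Equivalence Queries}

We now prove the main theorem of \cite{ABT}, with explicit bounds. We
assume $m\ge1$; if $m=0$, the first equivalence query below succeeds.

\begin{theorem}[\cite{ABT}]\label{t:main}
A definite Horn formula with $m$ implications on $n$ variables can be
learned in time $O(m^2n^2)$, with at most $mn+1$ equivalence queries and
at most $m^2n$ closure queries.
\end{theorem}

\begin{algorithm}
\begin{algorithmic}[1]
\STATE $y_i := V$ for $i=1,2,\ldots$
\COMMENT{only slots different from $V$ are stored}
\WHILE{$EQ(\{y_i\to y_i^\star \mid y_i\ne V\})$ returns a counterexample $x$}
\STATE $j :=$ the least index such that $y_j\not\subseteq x$ and
$x\cap y_j$ is negative
\STATE $y_j := x\cap y_j$
\ENDWHILE
\STATE output the last hypothesis
\end{algorithmic}
\caption{The algorithm \textit{ClH} of \cite{ABT}, with its list padded by
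copies of $V$}
\label{a:clh}
\end{algorithm}

\begin{proof}
Run Algorithm~\ref{a:clh}. We call $y_1,y_2,\ldots$ the \emph{slots}, and
say that a slot is \emph{used} if it differs from $V$. A \emph{round} is an
execution of lines 3 and 4.

Every $y_i\to y_i^\star$ is valid. Hence each counterexample $x$ is
negative and satisfies all these implications (trivially so for unused
slots). In particular, an unused slot passes the test of line 3. So $j$
exists, and the used slots form an initial segment. By line 4, slots only
shrink and used slots are negative.

\begin{lemma}\label{l:first}
After any number of rounds, if $y_j$ violates a valid implication
$\alpha\to\beta$, then $y_j$ is the first slot that contains $\alpha$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:first}]
Choose $b\in\beta\setminus y_j$, and let $x$ be the counterexample of the
round in which $b$ was deleted from slot $j$. Then
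$\alpha\subseteq y_j\subseteq x$ and $b\notin x$.

Suppose that $\alpha\subseteq y_i$ for some $i<j$, and let
$y\supseteq y_i$ be the value of slot $i$ in that round. Then $x\cap y$
violates $\alpha\to\beta$, so it is negative. Also $y\not\subseteq x$,
because $x$ satisfies $y\to y^\star$ while $b\in y^\star\setminus x$ by
Proposition~\ref{p:basic}(2). Thus slot $i$ passed the test of line 3 in
that round, contradicting the choice of $j$.
\end{proof}

Each used slot violates some implication of $T$, and by the lemma no two
slots violate the same one. So at most $m$ slots are ever used. Each round
deletes a variable from one of them. Hence there are at most $mn$ rounds,
and one of the first $mn+1$ equivalence queries is answered YES.

A round asks for the closures of $x\cap y_1,\ldots,x\cap y_j$, where
$j\le m$. The last answer is stored as the new consequent $y_j^\star$. A
round therefore costs at most $m$ closure queries and $O(mn)$ time,
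including the time to write the next hypothesis.
\end{proof}

\begin{example}
Let $V=abcde$ and $T=\{a\to b,\ c\to de\}$. The following run ends with the
hypothesis $\{a\to ab,\ c\to cde\}$.
\begin{center}
\begin{tabular}{c l l l}
\hline
round & $x$ & $y_1$ & $y_2$\\
\hline
1 & $a$    & $a$ & $V$\\
2 & $abcd$ & $a$ & $abcd$\\
3 & $bce$  & $a$ & $bc$\\
4 & $cd$   & $a$ & $c$\\
\hline
\end{tabular}
\end{center}
The final $y_2$ violates the valid clause $c\to d$. Both the first and the
last counterexample that changed $y_2$ satisfy this clause, so neither
would serve in the proof of Lemma~\ref{l:first}. The proof selects round 3,
in which $d$ was deleted.
\end{example}

\subsection{The Basis Obtained}\label{s:basis}

The description of the output in \cite{ABT} follows from the same lemma.

\begin{theorem}[\cite{ABT}]\label{t:gd}
Whatever counterexamples it receives, Algorithm~\ref{a:clh} returns the GD
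basis of $T$.
\end{theorem}

\begin{proof}
Let $N$ be the set of final values of the used slots. We claim that
\[
p\in N
\quad\Longleftrightarrow\quad
p\ne p^\star \text{ and } q^\star\subseteq p
\text{ for all } q\in N \text{ with } q\subsetneq p .
\]
Let $p\in N$. It is negative, so $p\ne p^\star$. Any other $q\in N$
violates the valid implication $q\to q^\star$, so $p$ satisfies that
implication by Lemma~\ref{l:first}. This gives the right-hand side.
Conversely, a set $p$ as on the right is negative, so it violates some
implication $q\to q^\star$ of the output. Then $q\subseteq p$ and
$q^\star\not\subseteq p$, which forces $p=q\in N$.

Thus $N$ obeys the recursion of Definition~\ref{d:gd}, and so it is the
family of pseudo-closed sets.
\end{proof}

The output is equivalent to $T$ and has at most $m$ implications. So the
classical fact that the GD basis is a representation of minimum size
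\cite{GD,Wild} is obtained here as a consequence.

\section{Relationships with Earlier Proofs and Models}

\subsection{The Inductive Proof}

The invariant of \cite{ABT} states that, for used slots $i<j$, some
positive $z$ satisfies $y_i\cap y_j\subseteq z\subseteq y_j$. It is checked
for three kinds of update: appending an entry, refining the earlier entry
of a pair, and refining the later one. The last kind needs a second
positive example, found by a further distinction of two cases. This example
is then intersected with the old one, using the fact that the models of a
Horn formula are closed under intersection. A final argument deduces from
the invariant that different entries violate different implications.

The proof of Lemma~\ref{l:first} replaces all these steps. The invariant
can still be recovered from it: for $\alpha=y_i\cap y_j$, the lemma says
that $y_j$ satisfies $\alpha\to\alpha^\star$, so one can take
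$z=\alpha^\star$.

\subsection{Membership Queries}

The shorter argument does not depend on the extra power of closure
queries. It also proves the theorem of \cite{AFP} for definite targets,
when positive counterexamples are handled as in that paper.

\begin{corollary}[\cite{AFP}]
A definite Horn formula with $m$ implications on $n$ variables can be
learned in polynomial time with at most $2mn+1$ equivalence queries and at
most $m^2n$ membership queries, that is, queries asking whether an
assignment is positive.
\end{corollary}

\begin{proof}
Give each slot a consequent $z_i$, initially $V$, and use the hypothesis
$\{y_i\to z_i\mid y_i\ne V\}$. On a negative counterexample, execute lines
3 and 4 with membership queries. On a positive counterexample $x$, which is
recognized by its violating the hypothesis, replace $z_i$ by $x\cap z_i$
for every used slot with $y_i\subseteq x$.

Since slots only shrink, $z_i$ is always an intersection of positive
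supersets of $y_i$, so $z_i\supseteq y_i^\star$. Hence negative
counterexamples still satisfy every $y_i\to y_i^\star$, and the proof of
Lemma~\ref{l:first} applies unchanged. As before, at most $m$ slots are
used, and there are at most $mn$ negative counterexamples, each costing at
most $m$ membership queries. Each positive counterexample deletes a
variable from the consequent of a used slot, so there are at most $mn$ of
these as well.
\end{proof}

\section{Related Open Problems}

One motivation for closure queries in \cite{ABT} was to decide whether the
$O(m^2n)$ query bound can be improved. Our proof leaves that bound as it
is. It would also be interesting to know whether the inductions used for
first-order Horn expressions \cite{Khardon,AK} can be removed in the same
way. Stored examples are there refined by operations more complicated than
intersection, so the argument does not carry over verbatim.

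\end{document}
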